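\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,algorithm,algpseudocode}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\inlaw}{\stackrel{\mathcal L}{=}}
\DeclareMathOperator{\arccosh}{arccosh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Pearson diffusions]{The Pearson diffusions: Exact simulation in uniformly bounded time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every Pearson diffusion can be simulated exactly at time $t$, in an expected
number of operations bounded by an absolute constant, whatever the coefficients, the
starting point and $t$. The main step is a generator, with the same guarantee, for
geometric Brownian motion together with its time integral and a stochastic integral.
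\end{abstract}

\keywords{Random variate generation, Pearson diffusion, Pearson IV distribution,
Exponential functionals of Brownian motion, Wright--Fisher diffusion, Expected time analysis}

\maketitle

\section{The Pearson diffusions}

A Pearson diffusion (Wong \cite{Wong}, Forman and S{\o}rensen \cite{FS}) is the solution of
\begin{equation}\label{sde}
dX_t=(c+\kappa X_t)\,dt+\sqrt{q(X_t)}\,dW_t,\qquad X_0=x,
\end{equation}
where $W$ is a Brownian motion and $q$ is a polynomial of degree at most two. The state
space is the closure of a component of $\{q>0\}$. At a finite endpoint, the drift must
vanish or point inward. The solution then exists and is unique by the Yamada--Watanabe
theorem \cite{RY}. An affine change of variable and a linear change of time reduce
\eqref{sde} to one of six types.

\begin{center}
\begin{tabular}{cllll}
type & $q(x)$ & state space & restriction & name\\ \hline
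1 & $1$ & $\RR$ & none & Ornstein--Uhlenbeck\\
2 & $x$ & $[0,\infty)$ & $c\ge0$ & Cox--Ingersoll--Ross\\
3 & $x(1-x)$ & $[0,1]$ & $c\ge0$, $c+\kappa\le0$ & Wright--Fisher\\
4 & $x^2$ & $[0,\infty)$ & $c\ge0$ & reciprocal gamma\\
5 & $x(1+x)$ & $[0,\infty)$ & $c\ge0$ & Fisher--Snedecor\\
6 & $1+x^2$ & $\RR$ & none & Pearson IV
\end{tabular}
\end{center}

The stationary densities of these processes make up Pearson's system. For type 6 with
$a=1-\kappa>1/2$ and $s=2c$, the limit law as $t\to\infty$ has the Pearson IV density,
proportional to $e^{s\arctan x}(1+x^2)^{-a}$. Devroye and Hill \cite{DH} studied
generators for this limit law under two requirements:
\begin{enumerate}
\item[(i)] the output has exactly the prescribed distribution;
\item[(ii)] the expected time, set-up included, has a bound that is free of the parameters.
\end{enumerate}
We call such a generator \emph{uniformly fast}. In this paper, both requirements are met
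for all six types and at every finite time. No stationary law is assumed to exist.

We use the customary model \cite{Dbook}. Real numbers are stored exactly. One unit of time
pays for a uniform $[0,1]$ variate, an arithmetic operation, a comparison, an integer
part, or a value of $\sqrt{\cdot}$, $\exp$, $\log$, $\sin$, $\cos$ or $\arctan$. No other
function is available.

\begin{theorem}\label{main}
There is an algorithm that, given the coefficients in \eqref{sde}, the starting point $x$
and $t>0$, returns a random variate distributed exactly as $X_t$. Its expected time is
bounded by an absolute constant.
\end{theorem}

The three heavy-tailed types 4, 5 and 6 follow from a second result. For independent
Brownian motions $B$ and $B'$ and for $\mu\in\RR$, put
\begin{equation}\label{HAZ}
H_t=B_t+\mu t,\qquad A_t=\int_0^te^{H_u}\,du,\qquad Z_t=\int_0^te^{H_u}\,dB'_u.
\end{equation}

\begin{theorem}\label{functional}
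The vector $(H_t,A_t,Z_t)$ has a generator that is uniformly fast over all $\mu\in\RR$
and $t>0$.
\end{theorem}

As far as we know, only types 1 and 2 had uniformly fast generators over their whole
parameter range. For type 3, Jenkins and Span\`o \cite{JS} gave an exact method. Its cost
grows as $t\downarrow0$, and they recommend an approximation for $t<0.05$. The exact
algorithm of Beskos and Roberts \cite{BR} applies to type 6 after a change of variable,
with a cost bound that grows like $t(1+\kappa^2+c^2)$. The recent multivariate method of
Blanchet, Jin and Liu \cite{BJL} also takes work linear in the horizon, with constants
that depend on bounds for the coefficients.

The pair $(H_t,Z_t)$ has a one-liner (Alili and Gruet \cite{AG}; Choi, Liu and Seo
\cite{CLS}), which settles the symmetric case $c=0$ of type 6. The obstacle is $A_t$,
the variable behind Asian options. It is usually drawn by numerical inversion of a
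transform and of the distribution function, which leaves a numerical error. See Cai, Song
and Chen \cite{CSC}, and \cite{SABR} for a recent extension of their work.

Section \ref{reduction} reduces five of the types to \eqref{HAZ} or to standard laws.
Sections \ref{rejection} and \ref{fourier} turn bounds on a characteristic function into
a generator. Sections \ref{transform} and \ref{scale} prove Theorem \ref{functional}, and
Section \ref{WF} treats type 3.

Throughout, $U$ is uniform on $[0,1]$, $E$ is standard exponential, $N$ is standard normal,
and $G_a$ is gamma$(a)$, with $G_0=0$. Gamma, Poisson and binomial laws have uniformly fast
generators \cite{Dbook,Greaves}. The letter $K$ denotes a constant that may change from
line to line. It never depends on the parameters of the law being generated, and it can
always be computed from the proof.

\section{Reduction to exponential functionals}\label{reduction}

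Let $Q$ solve $dQ_u=c\,du+\sqrt{Q_u}\,dB'_u$ with $Q_0=x\ge0$ and $c\ge0$. This is a
squared Bessel process run at speed $1/4$. Hence \cite[Chapter XI]{RY}
\begin{equation}\label{besq}
Q_u\inlaw\frac u2\,G_{2c+\Pi},\qquad\text{where $\Pi$ is Poisson$(2x/u)$.}
\end{equation}
The following representations are classical. For type 6, see Alili, Dufresne and Yor
\cite{ADY}.

\begin{lemma}\label{rep}
Take $\mu=1/2-\kappa$ in \eqref{HAZ}. Then
\[
X_t\inlaw
\begin{cases}
e^{-H_t}(x+cA_t)&\text{for type 4},\\
e^{-H_t}Q_{A_t}&\text{for type 5},\\
e^{-H_t}(x+cA_t+Z_t)&\text{for type 6}.
\end{cases}
\]
With $I_\kappa=\int_0^te^{-\kappa u}\,du$, we have
$X_t\inlaw e^{\kappa t}(x+cI_\kappa+\sqrt{I_{2\kappa}}\,N)$ for type 1 and
$X_t\inlaw e^{\kappa t}Q_{I_\kappa}$ for type 2.
\end{lemma}

\begin{proof}
By It\^o's formula, $d(e^{-H_t})=e^{-H_t}(\kappa\,dt-dB_t)$. In each of the three cases,
the second factor has drift $ce^{H_t}\,dt$ and a martingale part orthogonal to $B$. The
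quadratic variation of that factor grows at rate $0$, $e^{H_t}Q_{A_t}$ and $e^{2H_t}$,
respectively. So the product $X$ has drift $c+\kappa X$, and its quadratic variation grows
at rate $X^2$, $X^2+X$ and $X^2+1$. Uniqueness in law finishes the argument. Types 1 and 2
follow in the same way, with $-\kappa t$ in place of $H_t$.
\end{proof}

\section{Rejection with an approximated density}\label{rejection}

A rejection step needs only enough digits of the density to settle one comparison. This
is the principle of Devroye's series method \cite[Section IV.5]{Dbook}. We use it in the
following form.

\begin{lemma}\label{series}
Let $\psi\ge0$ be a function on $\RR^d$ with $\int\psi>0$. Let $g$ be a density that can be
evaluated and sampled in expected time $K_0$. Suppose that $\psi\le K_0g$, that
$\int\sqrt g\le K_0$, and that any value of $\psi$ can be computed to within any
$\epsilon>0$ in time $K_0(1+\epsilon^{-1/2})$. Then algorithm \ref{A1} returns a variate
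with density proportional to $\psi$ in expected time at most $K/\int\psi$, where $K$
depends on $K_0$ only.
\end{lemma}

\begin{algorithm}[H]
\caption{Rejection with increasing precision}\label{A1}
\begin{algorithmic}[1]
\Repeat
\State generate $Y$ with density $g$, generate $U$, and set $S\gets K_0g(Y)U$, $n\gets0$
\Repeat
\State $n\gets n+1$, \ $\epsilon_n\gets4^{-n}K_0g(Y)$
\State compute $\psi_n$ with $|\psi_n-\psi(Y)|\le\epsilon_n$
\Until{$|S-\psi_n|>\epsilon_n$}
\Until{$S<\psi_n$}
\State \textbf{return} $Y$
\end{algorithmic}
\end{algorithm}

\begin{proof}
When the inner loop halts, $S-\psi_n$ has the sign of $S-\psi(Y)$. So this is the rejection
method, and the expected number of outer iterations is $K_0/\int\psi$. Stage $n+1$ of the
inner loop is reached only if $|S-\psi(Y)|\le2\epsilon_n$. Given $Y$, this has probability
at most $4^{1-n}$. Stage $n$ costs at most $K(1+2^ng(Y)^{-1/2})$. Summing over $n$ and
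integrating over $Y$, one outer iteration has expected cost at most $K(1+\int\sqrt g)$.
Now apply Wald's identity.
\end{proof}

\section{Laws with a known characteristic function}\label{fourier}

Consider a family of random vectors $Y$ in $\RR^d$, $d\in\{1,2\}$, with characteristic
functions $\varphi$. We call the family \emph{regular} if, for one constant $K$, all its
members satisfy:
\begin{enumerate}
\item[(R1)] $\EXP\{e^{|Y|/4}\}\le K$;
\item[(R2)] $|\varphi(\omega)|\le K(1+|\omega|)^{-8}$;
\item[(R3)] $\varphi(\omega)$ can be computed to within any $\delta\in(0,1]$ in time
$K\delta^{-1/12}$.
\end{enumerate}
The next lemma follows the ideas of Devroye \cite{Dcf}. Its error analysis by Poisson
summation is standard (Abate and Whitt \cite{AW}).

\begin{lemma}\label{regular}
In a regular family, $Y$ has a continuous density $f$ with $f(y)\le Ke^{-|y|/12}$. Any
value of $f$ can be computed to within $\epsilon$ in time $K(1+\epsilon^{-1/2})$. The
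family has a uniformly fast generator.
\end{lemma}

\begin{proof}
By (R2) and Fourier inversion, some constant $K_1$ bounds both $f$ and its Lipschitz
constant. Thus $f\ge f(y)/2$ on the ball of radius $f(y)/(2K_1)\le1/2$ around $y$. By (R1),
\[
f(y)^{d+1}\le K\,\PROB\{|Y|\ge|y|-1\}\le Ke^{-|y|/4},
\]
which proves the first claim.

For the second claim we may assume $\epsilon<1$. Let $L\ge\pi$ and $\Omega\ge1$. If
$|y|_\infty>L$, return $0$, with an error of at most $Ke^{-L/12}$. Otherwise use Poisson's
formula
\[
\frac1{(2L)^d}\sum_{j\in\mathbb Z^d}\varphi\Big(\frac{\pi j}L\Big)e^{-i\pi j\cdot y/L}
=\sum_{j\in\mathbb Z^d}f(y+2Lj).
\]
Since $|y+2Lj|\ge L|j|_\infty$, the right side is within $Ke^{-L/12}$ of $f(y)$. On the
left, keep the terms with $\pi|j|_\infty/L\le\Omega$. There are at most $K(L\Omega)^2$ of
them, and by (R2) the others contribute at most $K\Omega^{-6}$. An error $\delta$ in each
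value of $\varphi$ changes the result by at most $K\Omega^2\delta$. So the total error is
at most $\epsilon$ if, with suitable constants,
\[
L=K+12\log(1/\epsilon),\qquad\Omega=K\epsilon^{-1/6},\qquad\delta=\epsilon^{4/3}/K.
\]
By (R3), the time is at most $KL^2\epsilon^{-1/3}\epsilon^{-1/9}\le K\epsilon^{-1/2}$.

Finally, apply Lemma \ref{series} with $\psi=f$ and
$g(y)=\prod_{i\le d}e^{-|y_i|/24}/48$.
\end{proof}

\section{An elementary transform}\label{transform}

We have no elementary transform for $(A_t,Z_t)$ itself. There is one for $1/A_t$ and
$Z_t/A_t$ once $H_t$ is fixed. Define $F(z)=\frac12\arccosh^2z$ for $z\ge1$, and let
\[
\Theta(r,\tau)=\frac{re^{\pi^2/(2\tau)}}{\sqrt{2\pi^3\tau}}
\int_0^\infty e^{-\xi^2/(2\tau)-r\cosh\xi}\sinh\xi\,\sin\frac{\pi\xi}\tau\,d\xi
\]
be the Hartman--Watson function. Our algorithms never evaluate $\Theta$.

\begin{lemma}[Alili, Matsumoto and Shiraishi \cite{AMS}; Matsumoto and Yor
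{\cite[Section 8 and Proposition 4.2]{MY}}]\label{cited}
For $\mu=0$ and $v>0$,
\begin{multline}\label{triplet}
\EXP\Big\{\exp\Big(-\frac{v^2}2\int_0^te^{2H_u}du\Big);\ A_t\in da,\ H_t\in dh\Big\}\\
=\frac v{4\sinh(va/2)}\,e^{-v(1+e^h)\coth(va/2)}\,
\Theta\Big(\frac{2ve^{h/2}}{\sinh(va/2)},\frac t4\Big)\,da\,dh.
\end{multline}
For $z\ge1$ and $\tau>0$,
\begin{equation}\label{laplace}
\int_0^\infty e^{-zr}\,\Theta(r,\tau)\,\frac{dr}r=\frac{e^{-F(z)/\tau}}{\sqrt{2\pi\tau}}.
\end{equation}
\end{lemma}

Put
\[
\tau=\frac t4,\qquad\beta=\frac{H_t}2,\qquad C=\cosh\beta,\qquad
R=\frac{4e^\beta}{A_t},\qquad V=\frac{2Z_t}{A_t}.
\]
We read $w/\sinh w$ as $1$ at $w=0$.

\begin{lemma}\label{joint}
For every $\mu$, almost surely, and for all $p\ge0$ and $w\in\RR$,
\begin{equation}\label{L}
\EXP\{e^{-pR+iwV}\mid\beta\}=\frac w{\sinh w}
\exp\Big(-\frac1\tau\Big[F\Big(C\cosh w+p\,\frac{\sinh w}w\Big)-F(C)\Big]\Big).
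\end{equation}
\end{lemma}

\begin{proof}
Given $H_t$, the path $H$ is a Brownian bridge whatever $\mu$ is, so take $\mu=0$. Given
$H$, the variable $Z_t$ is centered normal with variance $\int_0^te^{2H_u}du$. Hence
\eqref{triplet} gives the characteristic function of $Z_t$ conditional on $(A_t,H_t)$. By
continuity in $v$, it does so for all $v$ outside a single null set of pairs $(a,h)$. We
may therefore take $v=2w/a$, $w>0$. With $r=4e^\beta/a$, this gives
\[
\EXP\{e^{iwV};\,R\in dr,\ H_t/2\in d\beta\}
=\frac w{\sinh w}\,e^{-rCw\coth w}\,\Theta\Big(\frac{rw}{\sinh w},\tau\Big)\frac{dr}r\,d\beta.
\]
Multiply by $e^{-pr}$, substitute $r'=rw/\sinh w$, and integrate using \eqref{laplace}.
Then divide by the density $e^{-F(C)/\tau}/\sqrt{2\pi\tau}$ of $\beta$. Symmetry and
continuity cover $w\le0$.
\end{proof}

The elementary integral $\int_0^\infty d\eta/(\cosh\xi+\cosh\eta)=\xi/\sinh\xi$ says that
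$F'(z)=\int_0^\infty d\eta/(z+\cosh\eta)$. So $F$ extends analytically to $\Re z>-1$, and
\begin{equation}\label{thorin}
F(z)-F(z_0)=\int_0^\infty\log\frac{z+\cosh\eta}{z_0+\cosh\eta}\,d\eta.
\end{equation}
For $j\ge1$, define
\[
\chi_j(z)=\frac{(-1)^{j-1}F^{(j)}(z)}\tau
=\frac{(j-1)!}\tau\int_0^\infty\frac{d\eta}{(z+\cosh\eta)^j}.
\]
By Fa\`a di Bruno's formula,
\begin{equation}\label{D}
D(z):=e^{F(z)/\tau}\Big(-\frac d{dz}\Big)^9e^{-F(z)/\tau}
=\sum_{\mathcal P}\ \prod_{J\in\mathcal P}\chi_{|J|}(z),
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,9\}$ into blocks $J$. For
$\Re z>1$ we have $F(z)=\frac12\log^2(z+\sqrt{z-1}\sqrt{z+1})$ with principal branches.
Thus $F$, $\chi_1,\dots,\chi_9$ and $D$ are elementary there and cost a bounded number of
operations.

\section{Fixing the scale with a gamma variable}\label{scale}

In this section $\beta$ is fixed, and all expectations are conditional on it. When $\tau$
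is small, $R$ is nearly normal. When $\tau$ is large, $\log R$ is spread over a long
interval, and no affine normalization gives a regular family. We handle all cases at once
by first generating
\[
\Lambda=G_9/R,
\]
where $G_9$ is independent of $(R,V)$. Conditioning on $\Lambda$ fixes the order of
magnitude of $R$ and keeps the transform elementary. A latent variable of this form is
used by James, Lijoi and Pr\"unster \cite{JLP} for normalized random measures.

\begin{lemma}\label{latent}
The variable $\Lambda$ can be generated by rejection in fewer than $3.23$ iterations on
average, each of bounded cost.
\end{lemma}

\begin{proof}
By \eqref{L}, $\PROB\{E/R>p\}=\EXP\{e^{-pR}\}=e^{-(F(C+p)-F(C))/\tau}$. Inversion gives the
identity behind the one-liner of \cite{AG,CLS},
\[
E/R\inlaw\cosh\sqrt{\beta^2+2\tau E}-C.
\]
The densities of $\Lambda$ and of $9E/R$ are, respectively,
\begin{align*}
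f_\Lambda(p)&=\frac{p^8}{8!}\,\EXP\{R^9e^{-pR}\}
=\frac{p^8}{8!}\,D(C+p)\,e^{-(F(C+p)-F(C))/\tau},\\
g_\Lambda(p)&=\frac19\,\EXP\{Re^{-pR/9}\}
=\frac19\,\chi_1(C+p/9)\,e^{-(F(C+p/9)-F(C))/\tau}.
\end{align*}
The ratio of $y^8e^{-y}/8!$ to $e^{-y/9}/9$ is largest at $y=9$, where it equals
$9^9e^{-8}/8!<3.23$. Taking $y=pR$ shows that $f_\Lambda\le3.23\,g_\Lambda$.
\end{proof}

Now condition on $\Lambda=p>0$, and write $z_0=C+p$. The law of $(R,V)$ is reweighted by
$R^9e^{-pR}$. Differentiating \eqref{L} nine times in $p$ and continuing analytically, we
get, for $\Re u>-p$ and $w\in\RR$,
\begin{equation}\label{Phi}
\Phi(u,w):=\EXP\{e^{-uR+iwV}\mid\Lambda=p\}
=\Big(\frac{\sinh w}w\Big)^8\,\frac{D(z)}{D(z_0)}\,e^{-(F(z)-F(z_0))/\tau},
\end{equation}
where
\[
z=C\cosh w+(p+u)\frac{\sinh w}w.
\]
With $\ell(r)=\arccosh(2r)$, set
\begin{equation}\label{Y}
\alpha=\frac{\ell(z_0)}\tau,\qquad\sigma=\sqrt{1+\alpha},\qquad
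Y=\Big(\frac{z_0(R-\chi_1(z_0))}\sigma,\ \frac V\sigma\Big).
\end{equation}

\begin{lemma}\label{key}
The conditional laws of $Y$, over all $\beta\in\RR$, $\tau>0$ and $p>0$, form a regular
family.
\end{lemma}

\begin{proof}
The characteristic function of $Y$ is
\[
\varphi(\omega)=e^{-iz_0\chi_1(z_0)y}\,\Phi(-iz_0y,w),\qquad(y,w)=\omega/\sigma.
\]
At these arguments $\Re z\ge z_0>1$. So $\varphi$ can be computed exactly in bounded time,
and (R3) holds.

\emph{Bounds on $\chi_j$.} For $r\ge1$ we have $\ell(r)\ge1$ and
$\log(2r)\le\ell(r)\le\log(4r)$. If $\Re z\ge1$, then
$|z+\cosh\eta|\ge\max(|z|,e^\eta/2)$. Splitting the integral at $\ell(|z|)$ gives
\begin{equation}\label{upper}
\int_0^\infty\frac{d\eta}{|z+\cosh\eta|^j}\le\frac{\ell(|z|)+1}{|z|^j}
\le\frac{2\ell(|z|)}{|z|^j}.
\end{equation}
On the other hand, $z_0+\cosh\eta\le3z_0$ for $\eta\le\ell(z_0)$, so
\[
\int_0^\infty\frac{d\eta}{(z_0+\cosh\eta)^j}\ge\frac{\ell(z_0)}{(3z_0)^j}.
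\]
Suppose that $\rho=|z|/z_0\ge1$. Then
$\ell(|z|)\le\log(4\rho z_0)\le(2+\log\rho)\,\ell(z_0)$, and therefore
$|\chi_j(z)|\le(6(2+\log\rho)/\rho)^j\chi_j(z_0)$. The block sizes in each term of
\eqref{D} add up to $9$, and all terms are positive at $z_0$. Hence
\begin{equation}\label{Dratio}
\frac{|D(z)|}{D(z_0)}\le\Big(\frac{6(2+\log\rho)}\rho\Big)^9.
\end{equation}
Note that $\tau$ has cancelled.

\emph{Proof of (R2).} Let $u=-iz_0y$. Since $1+w^2/6\le\sinh w/w\le\cosh w\le e^{|w|}$,
\[
\frac{\sinh w}w\sqrt{1+y^2}\le\rho\le e^{|w|}\sqrt{1+y^2},\qquad
\Re z\ge z_0\Big(1+\frac{w^2}6\Big),\qquad|\Im z|\ge z_0|y|.
\]
By \eqref{Dratio},
\[
\Big(\frac{\sinh w}w\Big)^8\frac{|D(z)|}{D(z_0)}
\le6^9\,\frac w{\sinh w}\,\frac{\big(2+|w|+\frac12\log(1+y^2)\big)^9}{(1+y^2)^{9/2}}
\le\frac K{(1+y^2+w^2)^4}.
\]
Next, the integrand in \eqref{thorin} has nonnegative real part. For $\eta\le\ell(z_0)$,
\[
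\frac{|z+\cosh\eta|^2}{(z_0+\cosh\eta)^2}\ge\Big(1+\frac{w^2}{18}\Big)^2+\frac{y^2}9
\ge1+\frac{y^2+w^2}9.
\]
So the exponential factor in \eqref{Phi} has modulus at most
$(1+(y^2+w^2)/9)^{-\alpha/2}$. Combining the two bounds and using Bernoulli's inequality
with exponent $1+\alpha/8$,
\[
|\varphi(\omega)|\le K\Big(1+\frac{|\omega|^2}{9(1+\alpha)}\Big)^{-4(1+\alpha/8)}
\le K\Big(1+\frac{|\omega|^2}{72}\Big)^{-4}.
\]

\emph{Proof of (R1).} The right side of \eqref{Phi} is analytic in $|u|<z_0$ when $w=0$.
It is analytic in $|w|<1$ when $u=0$, because then $|z-z_0|\le z_0(\cosh1-1)<z_0$. By the
theorem on analytic characteristic functions \cite[Theorem 7.1.1]{Luk}, it therefore gives
the exponential moments of $R$ and $V$ in these discs.

If $|z-z_0|\le z_0/2$, then $|z+\cosh\eta|\ge(z_0+\cosh\eta)/2$, so
$|\chi_j(z)|\le2^j\chi_j(z_0)$. With \eqref{upper} at $z_0$, this yields
\[
|D(z)|\le2^9D(z_0),\qquad|\chi_1(z)|\le\frac{4\alpha}{z_0},\qquad
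|\chi_2(z)|\le\frac{8\alpha}{z_0^2}.
\]
Take $w=0$ and $u=\pm z_0/(2\sigma)$. By Taylor's formula,
\[
u\chi_1(z_0)-\frac{F(z_0+u)-F(z_0)}\tau\le\frac{u^2}2\cdot\frac{8\alpha}{z_0^2}\le1.
\]
Hence $\EXP\{e^{\pm Y_1/2}\}\le2^9e$. Now take $u=0$ and $w=\pm iv$, with $v=1/(2\sigma)$.
Then $z=C\cos v+p\sin v/v$ lies in $[z_0(1-v^2/2),z_0]$, and $(\sin v/v)^8\le1$. Also,
$(F(z_0)-F(z))/\tau\le2\alpha v^2\le1$. Hence $\EXP\{e^{\pm Y_2/2}\}\le2^9e$. The
Cauchy--Schwarz inequality gives $\EXP\{e^{|Y|/4}\}\le2^{10}e$.
\end{proof}

\begin{algorithm}[H]
\caption{Generator for $(H_t,A_t,Z_t)$, for all $\mu\in\RR$ and $t>0$}\label{A2}
\begin{algorithmic}[1]
\State generate $N$, and set $H\gets\mu t+\sqrt t\,N$, $\beta\gets H/2$, $\tau\gets t/4$,
$C\gets\cosh\beta$
\Repeat
\State generate $E$ and $U$, and set $p\gets9\big(\cosh\sqrt{\beta^2+2\tau E}-C\big)$
\Until{$3.23\,U g_\Lambda(p)\le f_\Lambda(p)$}
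\State set $z_0\gets C+p$ and $\sigma\gets\sqrt{1+\ell(z_0)/\tau}$
\State generate $Y$ of \eqref{Y} by the method of Lemma \ref{regular}, using \eqref{Phi}
\State set $R\gets\chi_1(z_0)+\sigma Y_1/z_0$, $A\gets4e^\beta/R$, $Z\gets\sigma Y_2A/2$
\State \textbf{return} $(H,A,Z)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{functional}]
Algorithm \ref{A2} draws $H_t$, then $\Lambda$ given $H_t$, and then $(R,V)$ given both. So
its output has the right law. By Lemmas \ref{latent}, \ref{key} and \ref{regular}, each
step has a conditional expected time bounded by an absolute constant.
\end{proof}

\section{The Wright--Fisher diffusion}\label{WF}

For type 3, write the drift as $(\theta_1(1-x)-\theta_2x)/2$ with $\theta_1,\theta_2\ge0$,
and let $\theta=\theta_1+\theta_2$. With i.i.d.\ standard exponentials $E_k$, put
\[
\lambda(\xi)=\frac{\xi(\xi+\theta-1)}2,\qquad T_m=\sum_{k\ge m}\frac{E_k}{\lambda(k)},
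\qquad M=\#\{m\ge1:T_m>t\}.
\]
Here $T_1=\infty$ if $\theta=0$. The variable $M$ counts the lineages left at time $t$ in
Kingman's coalescent with mutation.

\begin{lemma}[Tavar\'e \cite{Tav}; Ethier and Griffiths \cite{EG}; see
{\cite[equation (4)]{JS}}]\label{mixture}
Given $M$, let $J$ be binomial$(M,x)$. With conditionally independent gamma variables,
\[
X_t\inlaw\frac{G_{\theta_1+J}}{G_{\theta_1+J}+G'_{\theta_2+M-J}}.
\]
\end{lemma}

This is usually stated for $\theta_1,\theta_2>0$. It extends to zero values because the
moments of both sides are continuous in $(\theta_1,\theta_2)$.

It remains to generate $M$. For $2\le\xi\le\xi'$ and all $\theta\ge0$,
\begin{equation}\label{growth}
\frac{\xi'}\xi\le\frac{\lambda(\xi')}{\lambda(\xi)}\le2\Big(\frac{\xi'}\xi\Big)^2.
\end{equation}
For real $\xi\ge2$ and integer $m\ge2$, define
\[
\nu(\xi)=\int_\xi^\infty\frac{d\xi'}{\lambda(\xi')}
=\frac2{\theta-1}\log\Big(1+\frac{\theta-1}\xi\Big),\qquad
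\sigma_m=\frac{\sqrt m}{\lambda(m)},\qquad Y_m=\frac{T_m-\nu(m)}{\sigma_m},
\]
with $\nu(\xi)=2/\xi$ if $\theta=1$.

\begin{lemma}\label{Treg}
The variables $Y_m$, over all $m\ge2$ and $\theta\ge0$, form a regular family.
\end{lemma}

\begin{proof}
We have $0\le\EXP\{T_m\}-\nu(m)\le1/\lambda(m)\le\sigma_m$. By \eqref{growth},
$\sum_{k\ge m}\lambda(k)^{-2}\le2\sigma_m^2$. Apply the inequality
$-\log(1-r)-r\le r^2$, valid for $|r|\le1/2$, to $r=\pm1/(2\sigma_m\lambda(k))$ and sum
over $k$. This gives $\EXP\{e^{\pm Y_m/2}\}\le e$, and (R1) follows.

With $v=\omega/\sigma_m$, the characteristic function of $Y_m$ is
\[
\varphi(\omega)=\exp\Big(-iv\nu(m)-\sum_{k\ge m}h(k)\Big),\qquad
h(\xi)=\log\Big(1-\frac{iv}{\lambda(\xi)}\Big).
\]
For $m\le k<9m$, \eqref{growth} gives $\sigma_m\lambda(k)\le162\sqrt m$. Keeping only these
$8m$ terms proves (R2):
\[
|\varphi(\omega)|\le\Big(1+\frac{\omega^2}{162^2m}\Big)^{-4m}
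\le\Big(1+\frac{\omega^2}{162^2}\Big)^{-4}.
\]

For (R3), assume $v\ne0$, and let $\zeta_1,\zeta_2$ be the roots of $\lambda(\zeta)=iv$.
They are not real, $\zeta_1+\zeta_2=1-\theta$, and
\[
h'(\xi)=\frac1{\xi-\zeta_1}+\frac1{\xi-\zeta_2}-\frac1\xi-\frac1{\xi+\theta-1}.
\]
Let $\xi\ge2$, so that $\xi+\theta-1\ge\xi/2$. If $|\zeta-\xi|\le\xi/4$, then
$|\arg\lambda(\zeta)|\le\arcsin\frac14+\arcsin\frac12<\pi/2$, so $\zeta$ is not a root.
Hence $|\xi-\zeta_1|$ and $|\xi-\zeta_2|$ exceed $\xi/4$, and
$|h^{(14)}(\xi)|\le K\xi^{-14}$ uniformly in $v$ and $\theta$. For an integer $n\ge m$, the
Euler--Maclaurin formula with Bernoulli numbers $b_{2j}$ gives
\[
\bigg|\sum_{k\ge n}h(k)-\int_n^\infty h-\frac{h(n)}2
+\sum_{j=1}^7\frac{b_{2j}}{(2j)!}h^{(2j-1)}(n)\bigg|\le Kn^{-13}.
\]
The integral is elementary. By partial integration,
\[
\int_n^\infty h=-nh(n)+\zeta_1\log(n-\zeta_1)+\zeta_2\log(n-\zeta_2)
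+(\theta-1)\log(n+\theta-1).
\]
Choose $n-m$ of order $\delta^{-1/13}$, and add the terms with $m\le k<n$ directly. Since
$|\varphi|\le1$, this gives $\varphi(\omega)$ to within $\delta$ in time $K\delta^{-1/13}$.
\end{proof}

Let $f_m$ be the density of $Y_m$, and let $y_m=(t-\nu(m))/\sigma_m$. The density of $T_m$
at $t$ is $\lambda(m)\,\PROB\{T_{m+1}\le t<T_m\}$. Therefore
\begin{equation}\label{pmf}
\PROB\{M=m\}=f_m(y_m)/\sqrt m,\qquad m\ge2.
\end{equation}
We spread this mass evenly over $(\sqrt{m-1},\sqrt m\,]$. The result is the function
\[
\psi(\xi)=\big(1+\sqrt{1-1/m}\,\big)f_m(y_m),\qquad m=\lceil\xi^2\rceil,\quad\xi>1,
\]
with $\psi=0$ elsewhere. Its integral is $\PROB\{M\ge2\}$.

Set $m_*=2$ if $t\ge\nu(2)$. Otherwise let $m_*$ solve $\nu(m_*)=t$, so that
$m_*=(\theta-1)/(e^{(\theta-1)t/2}-1)$, or $2/t$ if $\theta=1$. This last value is the
center of Griffiths's normal approximation to $M$ \cite{Gri}.

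\begin{lemma}\label{envelope}
For all $\theta\ge0$ and $t>0$, we have $\psi\le Kg$, where $g$ is the density
\[
g(\xi)=\frac1{192}\Big(e^{-|\xi|/48}+e^{-|\xi-\sqrt{m_*}|/48}\Big).
\]
\end{lemma}

\begin{proof}
For all $m\ge2$ we have $|t-\nu(m)|\ge|\nu(m_*)-\nu(m)|$. If $m\ge m_*$, then the
monotonicity of $\lambda$ gives $|y_m|\ge(m-m_*)/\sqrt m\ge\sqrt m-\sqrt{m_*}$. If $m<m_*$,
then \eqref{growth} gives
\[
|y_m|\ge\frac1{\sqrt m}\int_m^{m_*}\frac{m^2}{2\xi^2}\,d\xi
=\frac{\sqrt m}2\Big(1-\frac m{m_*}\Big)
\ge\frac{\sqrt m\,(\sqrt{m_*}-\sqrt m)}{2\sqrt{m_*}}.
\]
In both cases, $|y_m|\ge\frac14\min(\sqrt m,|\sqrt m-\sqrt{m_*}|)$. Finally,
$f_m(y_m)\le Ke^{-|y_m|/12}$ by Lemmas \ref{regular} and \ref{Treg}, and
$|\xi-\sqrt m|\le1$ when $m=\lceil\xi^2\rceil$.
\end{proof}

\begin{algorithm}[H]
\caption{Generator for $M$, for all $\theta\ge0$ and $t>0$}\label{A3}
\begin{algorithmic}[1]
\State generate $Y_2$ by the method of Lemma \ref{regular}, and set
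$T\gets\nu(2)+\sigma_2Y_2$
\If{$T\le t$}
\State generate $E$, and \textbf{return} $1$ if $E>\theta(t-T)/2$, and $0$ otherwise
\Else
\State generate $\Xi$ with density proportional to $\psi$ by algorithm \ref{A1}, using $g$
\State \textbf{return} $\lceil\Xi^2\rceil$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{Mfast}
Algorithm \ref{A3} is a uniformly fast generator for $M$.
\end{lemma}

\begin{proof}
The event $\{T_2>t\}$ equals $\{M\ge2\}$. On its complement, $M=1$ if and only if
$E_1>\lambda(1)(t-T_2)$, where $\lambda(1)=\theta/2$. By \eqref{pmf},
$\lceil\Xi^2\rceil$ has the law of $M$ given $M\ge2$. So the output is exact.

We have $\int\sqrt g\le K$, and by Lemma \ref{regular}, any value of $\psi$ can be
computed to within $\epsilon$ in time $K(1+\epsilon^{-1/2})$. By Lemmas \ref{envelope} and
\ref{series}, generating $\Xi$ takes expected time at most $K/\PROB\{M\ge2\}$. This step
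is executed with probability $\PROB\{M\ge2\}$. All other steps take bounded expected time.
\end{proof}

\section{Putting the six types together}

\begin{proof}[Proof of Theorem \ref{main}]
Finding the roots of $q$ and reducing \eqref{sde} to one of the six types takes a bounded
number of operations. Then proceed as follows.
\begin{enumerate}
\item[(i)] For types 1 and 2, use Lemma \ref{rep} and \eqref{besq}.
\item[(ii)] For type 3, generate $M$ by algorithm \ref{A3} and use Lemma \ref{mixture}.
\item[(iii)] For types 4 and 6, run algorithm \ref{A2} with $\mu=1/2-\kappa$ and use
Lemma \ref{rep}.
\item[(iv)] For type 5, do the same, and draw $Q_{A_t}$ given $A_t$ from \eqref{besq}.
\end{enumerate}
Each case makes a bounded number of calls to uniformly fast generators.
\end{proof}

\begin{remark}
\textsc{the constants.} The theorems are statements about complexity in the real number
model. The constants produced by our proofs are very large. We have not optimized them or
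implemented the algorithms, and we make no claim about speed in practice.
\end{remark}

\begin{remark}
\textsc{the integer part.} This operation is needed only to produce $M$ and the Poisson
and binomial variates. Algorithm \ref{A2}, and hence the generators for types 4 and 6, can
be written without it.
\end{remark}

\section{Some models that can now be simulated}

By the Markov property, a Pearson diffusion can be generated at $n$ arbitrary times in
expected time $O(n)$, however close together or far apart they are. Since the bound is
free of $t$, the times may also be random and independent of the diffusion, even with
infinite mean. This covers subordinated Pearson diffusions at a fixed time, whenever the
random clock can be sampled.

Theorem \ref{functional} applies directly to the Black--Scholes model. If
$S_u=S_0\exp(vB_u+ru)$ with $v>0$, then, with $\mu=r/v^2$,
\[
\Big(S_t,\int_0^tS_u\,du\Big)\inlaw S_0\Big(e^{H_{v^2t}},\ \frac{A_{v^2t}}{v^2}\Big).
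\]
So the payoff of a continuously averaged Asian option can be drawn without bias, at a cost
that is bounded over all volatilities, rates and maturities.

Finally, the Bayesian model of Devroye and Hill \cite{DH} can be made dynamic. There,
observations come from the natural exponential family of the convolved hyperbolic secant
law. Its mean parameter has a conjugate Pearson IV prior with $a=m_0/2+1$ and
$s=m_0\mu_0$. This prior is the stationary law of
\[
dX_t=\frac{m_0}2(\mu_0-X_t)\,dt+\sqrt{1+X_t^2}\,dW_t.
\]
Let the mean parameter follow this diffusion. To simulate the model, draw $X_0$ from the
prior as in \cite{DH}, move between observation times by Theorem \ref{main}, and draw each
observation (of sample size at least one) by the method of \cite{Dghs}. A series of $n$
observations then takes expected time $O(n)$, uniformly over the hyperparameters and the
observation times.

\begin{thebibliography}{99}

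\bibitem{AW} J. Abate and W. Whitt. The Fourier-series method for inverting transforms of
probability distributions. \emph{Queueing Systems}, 10:5--87, 1992.

\bibitem{ADY} L. Alili, D. Dufresne and M. Yor. Sur l'identit\'e de Bougerol pour les
fonctionnelles exponentielles du mouvement brownien avec drift. In \emph{Exponential
Functionals and Principal Values Related to Brownian Motion}, 3--14. Rev. Mat.
Iberoamericana, Madrid, 1997.

\bibitem{AG} L. Alili and J.-C. Gruet. An explanation of a generalized Bougerol's identity
in terms of hyperbolic Brownian motion. In the same volume as \cite{ADY}, 15--33.

\bibitem{AMS} L. Alili, H. Matsumoto and T. Shiraishi. On a triplet of exponential Brownian
functionals. In \emph{S\'eminaire de Probabilit\'es XXXV}, 396--415. Springer, 2001.

\bibitem{BR} A. Beskos and G. O. Roberts. Exact simulation of diffusions.
\emph{Annals of Applied Probability}, 15:2422--2444, 2005.

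\bibitem{BJL} J. Blanchet, J. Jin and H. Liu. Exact simulation of multivariate diffusions
and bridges. arXiv:2610.11330, 2026.

\bibitem{CSC} N. Cai, Y. Song and N. Chen. Exact simulation of the SABR model.
\emph{Operations Research}, 65:931--951, 2017.

\bibitem{CLS} J. Choi, C. Liu and B. K. Seo. Hyperbolic normal stochastic volatility model.
\emph{Journal of Futures Markets}, 39:186--204, 2019.

\bibitem{Dbook} L. Devroye. \emph{Non-Uniform Random Variate Generation}. Springer, 1986.

\bibitem{Dcf} L. Devroye. An automatic method for generating random variates with a given
characteristic function. \emph{SIAM Journal on Applied Mathematics}, 46:698--719, 1986.

\bibitem{Dghs} L. Devroye. On random variate generation for the generalized hyperbolic
secant distributions. \emph{Statistics and Computing}, 3:125--134, 1993.

\bibitem{DH} L. Devroye and J. R. Hill. The Pearson IV distribution: Random variate
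generation and applications. arXiv:2605.01586, 2026.

\bibitem{EG} S. N. Ethier and R. C. Griffiths. The transition function of a Fleming--Viot
process. \emph{Annals of Probability}, 21:1571--1590, 1993.

\bibitem{SABR} Exact simulation of the SABR model: The general case. arXiv:2612.15979, 2026.

\bibitem{FS} J. L. Forman and M. S{\o}rensen. The Pearson diffusions: A class of
statistically tractable diffusion processes. \emph{Scandinavian Journal of Statistics},
35:438--465, 2008.

\bibitem{Greaves} D. Greaves. Extended one-liners for the gamma, Poisson, and binomial
distributions. arXiv:2609.11539, 2026.

\bibitem{Gri} R. C. Griffiths. Asymptotic line-of-descent distributions.
\emph{Journal of Mathematical Biology}, 21:67--75, 1984.

\bibitem{JLP} L. F. James, A. Lijoi and I. Pr\"unster. Posterior analysis for normalized
random measures with independent increments. \emph{Scandinavian Journal of Statistics},
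36:76--97, 2009.

\bibitem{JS} P. A. Jenkins and D. Span\`o. Exact simulation of the Wright--Fisher diffusion.
\emph{Annals of Applied Probability}, 27:1478--1509, 2017.

\bibitem{Luk} E. Lukacs. \emph{Characteristic Functions}, 2nd edition. Griffin, 1970.

\bibitem{MY} H. Matsumoto and M. Yor. Exponential functionals of Brownian motion, I:
Probability laws at fixed time. \emph{Probability Surveys}, 2:312--347, 2005.

\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion},
3rd edition. Springer, 1999.

\bibitem{Tav} S. Tavar\'e. Line-of-descent and genealogical processes, and their
applications in population genetics models. \emph{Theoretical Population Biology},
26:119--164, 1984.

\bibitem{Wong} E. Wong. The construction of a class of stationary Markoff processes.
\emph{Proceedings of Symposia in Applied Mathematics}, 16:264--276, 1964.

\end{thebibliography}
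\end{document}
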